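# The Sharp Noise Floor of DP-SGD over All Samplers and All Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertan and van Dijk proved that one epoch of shuffled DP-SGD, with $M$ rounds and independent Gaussian noise, has either noise multiplier $\sigma\ge1/\sqrt{2\ln M}$ or separation $\kappa$ at least about $1/\sqrt8$. We determine this limit when the sampler and the noise are both free. Consider $E$ epochs in dimension $d$, any sampler that uses each record $E$ times, and any data-independent additive noise with mean square $\sigma^2$ per coordinate. The noise may be non-Gaussian and arbitrarily dependent across rounds. As $d\to\infty$ and $M/E\to\infty$, at any relative rate, the least possible separation is
$$\kappa^*=\frac1{\sqrt2}\Bigl(1-\frac{\sigma^2}{\sigma_\star^2}\Bigr)_++o(1)$$
for an explicit floor $\sigma_\star(d,M,E)$. For one epoch, $\sigma_\star^{-2}=d\,(M^{2/(d+2)}-1)$. The floor $1/\sqrt{2\ln M}$ therefore binds every such mechanism when $d\gg\ln M$, while non-Gaussian noise beats it when $d=O(\ln M)$. We also determine the floor up to constant factors for all $d$, $M$ and $E$.

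## 1 Introduction

DP-SGD [5] protects a record in two ways. It adds noise to each batch gradient, and it keeps secret which batches contain the record. The second protection grows with the number $M$ of rounds per epoch, so one may hope that large datasets need very little noise.

Ertan and van Dijk [1] showed how slowly this saving arrives. They measure leakage by the *separation* $\kappa\in[0,1/\sqrt2]$, the largest distance from the $f$-DP trade-off curve [6] to the random-guessing line. Their Theorem 6.1 states that one epoch of shuffled Gaussian DP-SGD satisfies
$$\sigma\ge\frac1{\sqrt{2\ln M}}\qquad\text{or}\qquad\kappa\ge\frac1{\sqrt8}\Bigl(1-\frac1{\sqrt{4\pi\ln M}}\Bigr),\tag{1}$$
up to a factor $1-O(1/M)$ in the second bound. The proof rests on the maximum of $M$ independent Gaussians. They leave open the behavior over several epochs, and whether algorithmic changes such as dimension reduction can alter more than the constants.

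We settle both questions asymptotically for mechanisms that add data-independent noise to sums of clipped gradients. Our contributions are as follows.

- **The optimal trade-off.** We find the least separation over all samplers and all joint noise laws, with the exact constant (Theorem 6.1).
- **A stronger conclusion below the floor.** For noise of concentrated norm, such as Gaussian noise with any correlation between rounds, $\kappa$ tends to its maximum $1/\sqrt2$. This is twice the constant in (1). Moreover $\delta\to1$ for every fixed $\varepsilon$ (Corollary 6.2).
- **The role of dimension.** If $d\gg\ln(M/E)$, independent Gaussian noise with random allocation already attains the floor (Corollary 6.3). In fixed dimension the floor has order $(E/M)^{1/(d+2)}$, which is polynomially small (Theorem 6.7).
- **Finite parameters and Poisson subsampling.** We give non-asymptotic one-epoch bounds for arbitrary noise that recover (1), and we extend the converse to Poisson subsampling.

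**Organization.** Section 2 reviews related work. Sections 3 and 4 define the mechanisms and the adversary. Section 5 develops the testing and geometric tools. Section 6 states and proves the results, and Sections 7 and 8 discuss their scope.

## 2 Related Work

The closest work is [1] and its two sequels, all for independent Gaussian noise. Van Dijk and Ertan [2] bound the trade-off curve of random allocation [8, 9] in a regime that forces $\sigma\ge\sqrt{3/\ln M}$. Ertan and van Dijk [3] give an exact integral for its total variation and a closed-form bound for every $E$. For one epoch, that bound and (1) place the required noise between $1/\sqrt{2\ln M}$ and $(1+o(1))/\sqrt{\ln M}$. Dong and Özgür [4] optimize over samplers that treat records independently, with Gaussian noise, in the limits $\sigma\to0$ and $\sigma\to\infty$.

With independent Gaussian noise the problem is essentially sparse mixture detection. The high-dimensional limit of our floor is the detection boundary of Ingster [10] and Donoho and Jin [11], and we do not claim that boundary as new. What is new is that it binds all noise laws and samplers, and that a different boundary replaces it in lower dimension. We take from this literature the ideas of counting exceedances [11] and of proving undetectability through the Hellinger distance [12].

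The choice of noise has been studied mostly for a single query. Wei, Bienstock and Polychroniadou [13] show that Gaussian noise is then asymptotically optimal in high dimension for small $\delta$. Our low-dimensional noise is a radial form of the staircase mechanism of Geng and Viswanath [14]. Placing an atom of noise at zero, as we do below the floor, appears in Geng et al. [15]. The exponent $2/(d+2)$ is known from the different setting of single-message shuffled summation [16, 17]; see [18] for sharp constants there at high privacy. Our angular test uses the cone geometry of Shannon [19]. Random unit gradients with cosine statistics have been used for auditing by Andrew et al. [20].

## 3 Preliminaries

Let $d,M,E\ge1$ be integers and let $T=ME$ be the number of rounds. We scale the clipping norm to $1$ and write $x_+=\max(x,0)$.

**Definition 3.1 (Sampler).** A sampler draws batches $S_1,\dots,S_T\subseteq[N]$ independently of the data. It is an *$E$-pass sampler* if every index lies in exactly $E$ batches.

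Shuffling with $M\mid N$ is an $E$-pass sampler, whether or not it reshuffles. So is *random allocation*, which in each epoch sends each record independently to a uniform one of the $M$ rounds.

**Definition 3.2 (Additive mechanism).** An additive mechanism consists of a sampler and random vectors $Z_1,\dots,Z_T\in\mathbb R^d$ that are independent of the sampler and the data. Their joint law is arbitrary. On the dataset $(\xi_1,\dots,\xi_N)$ it releases
$$Y_t=\sum_{i\in S_t}g_t(Y_1,\dots,Y_{t-1};\xi_i)+Z_t,\qquad t=1,\dots,T,$$
where the clipped gradients $g_t$ take values in the unit ball. It has *noise level* $\sigma>0$ if $\mathbb E\|Z_t\|^2\le d\sigma^2$ for every $t$.

Standard DP-SGD is the case of independent $Z_t\sim\mathcal N(0,\sigma^2I)$.

## 4 Adversarial Model

As in [1], we use zero-out adjacency: one record is replaced by a ghost with zero gradient. The adversary sees $Y_1,\dots,Y_T$. Privacy must hold for all adjacent datasets and all measurable $g_1,\dots,g_T$, as in the adaptive batch linear query model of Chua et al. [7].

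Let $P_0$ and $P_1$ be the laws of the transcript with the ghost and with the record, and let $f$ be their trade-off function. Then
$$\operatorname{sep}(f)=\max_\alpha\frac{1-\alpha-f(\alpha)}{\sqrt2}=\frac{\mathrm{TV}(P_0,P_1)}{\sqrt2}.$$
The separation $\kappa$ of a mechanism is the supremum of this quantity over gradients and adjacent datasets. Thus $\sqrt2\kappa$ is the least $\delta$ for which the mechanism is $(0,\delta)$-DP.

**Definition 4.1 (Optimal separation).** $\kappa^*(d,M,E,\sigma)$ is the infimum of $\kappa$ over additive mechanisms with an $E$-pass sampler and noise level $\sigma$. None of our bounds depends on $N$.

All our lower bounds use the following instance. The differing record has gradient $V_t$ in round $t$, and every other record has gradient zero. If $A$ is the set of rounds containing the differing index, then
$$H_0:\ Y_t=Z_t,\qquad\qquad H_1:\ Y_t=Z_t+\mathbf 1\{t\in A\}V_t.\tag{2}$$
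We draw $(V_t)$ at random, independently of $A$ and the noise, and let the test depend on it. For an $(\varepsilon,\delta)$-DP mechanism,
$$\text{power}\le e^\varepsilon\cdot(\text{type I error})+\delta.\tag{3}$$
This holds for each value of $(V_t)$, and hence on average.

## 5 Hypothesis Testing and Geometry

Limits are taken along sequences of parameters and mechanisms. Only $\varepsilon$ and $\eta$ are held fixed.

### 5.1 A Counting Test

With fresh random $V_t$, the rounds are independent conditionally on the noise. This is what allows the noise to have any joint law.

**Lemma 5.1 (Counting test).** Fix $\varepsilon\ge0$ and $\eta\in(0,1)$. Consider a sequence of $(\varepsilon,\delta)$-DP additive mechanisms with $\mathbb E|A|\le E$. Let $V$ be a random vector in the unit ball, let $h(y,v)\in\{0,1\}$, and put $\bar h(y)=\mathbb Eh(y,V)$. Suppose that

- $\bar h(y)\le\lambda_\infty$ for all $y$, and $\mathbb E\bar h(Z_t)\le\lambda_1$ for all $t$;
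- $\Pr[h(z+V,V)=1]\ge q>0$ whenever $\|z\|\le r$;
- $\Pr[\|Z_t\|>r]\le\zeta$ for all $t$.

Suppose also that
$$\frac{1-q}{Eq}\to0,\qquad\frac{\lambda_\infty}q\to0,\qquad\frac{M\lambda_1}{Eq^2}\to0.\tag{4}$$
Then
$$\delta\ge\Pr\bigl[|A|\ge\eta E\bigr]\Bigl(1-\frac\zeta{1-\eta}\Bigr)-o(1).\tag{5}$$

*Proof.* In (2), let the $V_t$ be independent copies of $V$. Put $k=\lceil\eta^2E\rceil$ and reject $H_0$ when
$$W=\sum_{t=1}^T\bigl(h(Y_t,V_t)-\bar h(Y_t)\bigr)\ge kq/4.$$
Under $H_0$ and given the noise, the summands are independent and centered, with variances at most $\bar h(Z_t)$. So $\mathbb EW^2\le T\lambda_1$, and the type I error is at most $16T\lambda_1/(kq)^2\to0$.

Now assume $H_1$. Let $G$ be the event that $\|Z_t\|\le r$ in at least $k$ rounds of $A$. Given $A$ with $|A|\ge\eta E$, Markov's inequality shows that at least $\eta|A|$ of its rounds have $\|Z_t\|\le r$, except with probability $\zeta/(1-\eta)$. Hence $\Pr[G]$ is at least the main term of (5). We bound three parts of $W$.

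1. Given $A$ and the noise, on $G$, the sum $\sum_{t\in A}h(Y_t,V_t)$ stochastically dominates $\mathrm{Bin}(k,q)$. By Chebyshev's inequality it is below $kq/2$ with probability at most $4(1-q)/(kq)$.
2. The sum $\sum_{t\in A}\bar h(Y_t)\le\lambda_\infty|A|$ exceeds $kq/8$ with probability at most $8E\lambda_\infty/(kq)$.
3. The sum of the terms with $t\notin A$ has second moment at most $T\lambda_1$. It is below $-kq/8$ with probability at most $64T\lambda_1/(kq)^2$.

These three probabilities vanish by (4). The power is therefore at least $\Pr[G]-o(1)$, and (3) gives (5). ∎

### 5.2 A Bound on All Tests

For a positive density $p$ on $\mathbb R^d$ and $Z\sim p$, put $\ell_v(z)=p(z-v)/p(z)$ and
$$\psi=\sup_{\|v\|\le1}\mathbb E\min\Bigl\{\frac{(\ell_v(Z)-1)^2}M,\ |\ell_v(Z)-1|\Bigr\}.$$
We will use two estimates:
$$\psi\le\frac1M\sup_v\mathbb E(\ell_v(Z)-1)^2,\qquad\psi\le\frac1M+\sup_v\mathbb E\min\Bigl\{1,\frac{\ell_v(Z+v)}M\Bigr\}.\tag{6}$$
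The first is immediate. For the second, the integrand is at most $1/M$ where $\ell_v\le1$ and at most $\ell_v\min\{1,\ell_v/M\}$ elsewhere. The factor $\ell_v$ changes the law of $Z$ into that of $Z+v$.

**Lemma 5.2 (Random allocation).** Random allocation with independent noise of density $p$ has $\kappa\le2\sqrt{E\psi}$.

*Proof.* Reveal the allocations of all other records, which can only help the adversary. Under $H_0$, each $Z_t$ is then a function of the transcript, and the gradient $v_t$ of the differing record is determined by earlier rounds. The likelihood ratio is a product over epochs. Each epoch contributes $\Lambda=\frac1M\sum_t\ell_{v_t}(Z_t)$, summed over its $M$ rounds.

Work under $H_0$ and condition on the earlier epochs. Write $\ell_{v_t}(Z_t)-1=x_t+x_t'$, where $x_t$ equals the left side if its absolute value is at most $M$, and is zero otherwise. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Then
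$$\mathbb E_t(x_t+x_t')=0,\qquad\mathbb E_tx_t^2\le M\psi,\qquad\mathbb E_t|x_t'|\le\psi.$$
Hence $\Lambda-1=U+U'$, where $U=\frac1M\sum_t(x_t-\mathbb E_tx_t)$ and $U'=\frac1M\sum_t(x_t'-\mathbb E_tx_t')$. Martingale differences are orthogonal, so $\mathbb EU^2\le\psi$. Also $\mathbb E|U'|\le2\psi$. Considering which of $|U|$ and $|U'|$ is larger gives
$$(\sqrt\Lambda-1)^2\le\min\{(\Lambda-1)^2,|\Lambda-1|\}\le4U^2+2|U'|.$$
Thus $\mathbb E\sqrt\Lambda\ge1-4\psi$. Iterating over the epochs, the Hellinger affinity $\rho$ of the transcripts is at least $(1-4\psi)_+^E\ge1-4E\psi$. Finally $\mathrm{TV}\le\sqrt{1-\rho^2}\le\sqrt{8E\psi}$. ∎

### 5.3 Geometric Setup and Notation

For $d\ge2$, let $X$ be one coordinate of a uniform point on the unit sphere, and let $F(c)=\Pr[X\ge c]$.

**Lemma 5.3 (Caps).** The density of $X$ is at most $\sqrt d\,(1-x^2)^{(d-3)/2}$, and for $0\le c<1$,
$$\frac{(1-c^2)^{(d-1)/2}}{\sqrt{2\pi(dc^2+2)}}\le F(c)\le\frac12(1-c^2)^{(d-1)/2}.$$

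*Proof.* The density is $k_d(1-x^2)^{(d-3)/2}$ with $k_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))$. The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $(d-1)/\sqrt{2\pi d}\le k_d\le\sqrt d$. With $s=\sqrt{1-c^2}$, the substitution $x=\sqrt{1-s^2u^2}$ yields
$$F(c)=k_d\,s^{d-1}\int_0^1\frac{u^{d-2}}{\sqrt{1-s^2u^2}}\,du.$$
The integral increases with $s$ and $F(0)=\frac12$, which proves the upper bound. Under the density $(d-1)u^{d-2}$, the mean of $u^2$ is $\frac{d-1}{d+1}$. By Jensen's inequality the integral is at least $(d-1)^{-1}(c^2+2/d)^{-1/2}$. ∎

We use two choices of $h$ in Lemma 5.1.

**Lemma 5.4 (Cone test).** Let $V$ be uniform on the unit sphere, let $u>0$, and let $h(y,v)=\mathbf 1\{\langle y,v\rangle>u\|y-\langle y,v\rangle v\|\}$. Then for all $y$,
$$\bar h(y)\le F\bigl(u/\sqrt{1+u^2}\bigr)\le\tfrac12(1+u^2)^{-(d-1)/2}.$$
If $\|z\|\le1/a$, $c<1$ and $u\sqrt{1-c_+^2}<a+c$, then $\Pr[h(z+V,V)=1]\ge F(c)$.

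*Proof.* We have $\bar h(0)=0$. For $y\ne0$, $h(y,V)=1$ means that the cosine between $y$ and $V$ exceeds $u/\sqrt{1+u^2}$. This proves the first claim. The second is clear for $z=0$. Otherwise, with probability $F(c)$ the cosine between $z$ and $V$ is at least $c$. The component of $z+V$ along $V$ is then at least $\|z\|(a+c)$, and its orthogonal component has length at most $\|z\|\sqrt{1-c_+^2}$. ∎

**Lemma 5.5 (Ball test).** Let $V$ be uniform in the unit ball, let $r,s>0$ with $r+s<1$, and let $h(y,v)=\mathbf 1\{\|y-v\|\le r,\ \|y\|\ge s\}$. At noise level $\sigma$, one may take
$$\lambda_\infty=r^d,\qquad\lambda_1=r^d\,d\sigma^2/s^2,\qquad q=1-(r+s)^d.$$

*Proof.* Comparing volumes gives $\bar h(y)\le r^d\mathbf 1\{\|y\|\ge s\}$, and Markov's inequality gives $\lambda_1$. If $\|z\|\le r$ and $\|V\|\ge r+s$, then $h(z+V,V)=1$. ∎

**Definition 5.6 (Noise floor).** For $M>E$, put
$$n=d+2,\quad L=\ln\frac ME,\quad K=e^{2L/n},\quad c_E=\sqrt{1-E^{-2/n}},\quad Q(a,c)=1+2ac+a^2.$$
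Let $a_\star>0$ be the solution of
$$\max_{0\le c\le c_E}(1-c^2)\,Q(a_\star,c)=K,\tag{7}$$
and let $c_\star$ be a maximizer. The *noise floor* is $\sigma_\star=1/(a_\star\sqrt d)$.

The left side of (7) increases continuously and strictly from $1$ to $\infty$, so $a_\star$ is well defined. For $E=1$ we have $c_E=0$, and so $a_\star^2=M^{2/(d+2)}-1$.

**Geometric interpretation.** Suppose the noise has length $1/a$ and cosine $c$ with a unit gradient. Adding the gradient multiplies its squared length by $Q(a,c)$. A larger cosine exposes the record more, but it occurs with probability roughly $(1-c^2)^{d/2}$. The value $c_E$ is roughly the largest cosine seen in $E$ participations.

**Lemma 5.7 (Properties of the floor).**

1. $L/n\le(K-1)/2\le a_\star^2\le K-1$, and $a_\star\ge\sqrt K-1$.
2. $c_\star\le\min\{a_\star,\frac12\}$.
3. $E\min\{1,Q(a_\star,b)^{n/2}/M\}\le(1-b^2)^{-n/2}$ for all $b\in[0,1)$.

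*Proof.* For part 1, taking $c=0$ in (7) gives $1+a_\star^2\le K$. The lower bounds follow from $(1-c^2)Q\le Q-c^2\le1+2a^2$ and $Q\le(1+a)^2$. For part 2, the derivative of $(1-c^2)Q$ in $c$ is $2[a-(1+a^2)c-3ac^2]$, which is negative for $c\ge a/(1+a^2)$. Part 3 follows from (7) when $b\le c_E$, and from $E\le(1-b^2)^{-n/2}$ when $b>c_E$. ∎

## 6 Sharp Limits on the Privacy–Noise Trade-off

**Theorem 6.1 (Optimal separation).** Let $d\to\infty$ and $M/E\to\infty$, with $\sigma$ varying arbitrarily. Then
$$\boxed{\ \kappa^*(d,M,E,\sigma)=\frac1{\sqrt2}\Bigl(1-\frac{\sigma^2}{\sigma_\star^2}\Bigr)_++o(1).\ }$$
The optimum is attained by random allocation with centered noise. If $\liminf\sigma/\sigma_\star>1$, the noise can be taken independent and identically distributed across rounds.

Call the noise *concentrated* if $\max_t\Pr[\|Z_t\|>(1+\eta)\sigma\sqrt d]\to0$ for every $\eta>0$. This holds as $d\to\infty$ if each $Z_t$ has law $\mathcal N(0,\sigma^2I)$, whatever the dependence between rounds.

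**Corollary 6.2 ($(\varepsilon,\delta)$-DP implication).** Fix $\varepsilon\ge0$. In the limit of Theorem 6.1, every $(\varepsilon,\delta)$-DP additive mechanism with an $E$-pass sampler and noise level $\sigma$ has
$$\delta\ge1-\sigma^2/\sigma_\star^2-o(1).$$
If its noise is concentrated and $\limsup\sigma/\sigma_\star<1$, then $\delta\to1$ and $\kappa\to1/\sqrt2$.

**Corollary 6.3 (High dimension).** Let $M/E\to\infty$ and $d/\ln(M/E)\to\infty$. Then $\sigma_\star=(1+o(1))/\mu$, where
$$\mu=\begin{cases}\sqrt{2\ln(ME)}-\sqrt{2\ln E},&E\le M^{1/3},\\[2pt]\sqrt{\ln(M/E)},&E>M^{1/3}.\end{cases}$$
Random allocation with independent $\mathcal N(0,\sigma^2I)$ noise has $\kappa\to0$ whenever $\liminf\sigma/\sigma_\star>1$.

By passing to subsequences, it suffices to prove the two propositions below in two regimes.

- **Regime I:** $L/n\to\infty$. Here $K\to\infty$, and $a_\star^2/K\to1$ by Lemma 5.7.
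- **Regime II:** $L/n$ is bounded. Here $a_\star$ is bounded and $na_\star^2=\Theta(L)$. We put $\Delta=L^{1/4}/\sqrt n$, so that $\Delta=o(a_\star)$ and $n\Delta^2=\sqrt L\to\infty$.

In Regime II, implied constants may depend on $\eta$ and on the bound for $L/n$. Inequalities are asserted for all sufficiently late terms of the sequence.

### 6.1 Separation Lower Bound for Arbitrary Noise

**Proposition 6.4.** Fix $\varepsilon\ge0$ and $\eta\in(0,\frac12)$, and let $d\to\infty$ and $M/E\to\infty$. Every $(\varepsilon,\delta)$-DP additive mechanism with $\mathbb E|A|\le E$ and noise level $\sigma\le\sigma_\star$ satisfies (5) with
$$r=\frac1{(1+2\eta)a_\star},\qquad\zeta=\max_t\Pr[\|Z_t\|>r]\le(1+2\eta)^2\frac{\sigma^2}{\sigma_\star^2}.$$

*Proof.* The bound on $\zeta$ is Markov's inequality. It remains to verify (4).

*Regime I.* Use the ball test with $s=\frac12$. Since $r\to0$ and $d\to\infty$, we have $q\to1$ and $\lambda_\infty\to0$. Also $r^2\le1/((1+\eta)K)$, $d\sigma^2\le a_\star^{-2}$ and $M/E=K^{n/2}$. Therefore
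$$\frac{M\lambda_1}E\le4(1+\eta)^{-d/2}\frac K{a_\star^2}\to0.$$

*Regime II.* Put $a=1/r$ and $a_1=(1+\eta)a_\star$. Use the cone test with
$$u=\frac{a_1+c_\star}{\sqrt{1-c_\star^2}},\qquad c=\begin{cases}c_\star-\Delta,&c_\star>\Delta,\\-\Delta,&c_\star\le\Delta.\end{cases}$$
In both cases $c_\star-2\Delta\le c\le c_\star$. Since $c_\star\le a_\star$,
$$\frac{a+c}{a_1+c_\star}\ge1+\frac\eta{2+\eta}-o(1).$$
Since $c_\star\le\frac12$ and $\Delta\to0$, we also have $(1-c_+^2)/(1-c_\star^2)\to1$. So Lemma 5.4 applies, and we may take $q=F(c)$.

The quantity $1+u^2=Q(a_1,c_\star)/(1-c_\star^2)$ is bounded, and $dc_\star^2=O(L)$. Lemmas 5.3 and 5.4 therefore give
$$\lambda_1=\lambda_\infty=O(1)\Bigl(\frac{1-c_\star^2}{Q(a_1,c_\star)}\Bigr)^{n/2},\qquad q\ge F(c_\star)=\Omega(L^{-1/2})\,(1-c_\star^2)^{n/2}.$$
By (7), $M/E=[(1-c_\star^2)Q(a_\star,c_\star)]^{n/2}$. Hence
$$\frac{M\lambda_1}{Eq^2}\le O(L)\Bigl(\frac{Q(a_\star,c_\star)}{Q(a_1,c_\star)}\Bigr)^{n/2}\le O(L)\,e^{-\Omega(L)}\to0.$$
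The last inequality holds because $Q(a_1,c_\star)$ is bounded and exceeds $Q(a_\star,c_\star)$ by at least $2\eta a_\star^2\ge2\eta L/n$. This proves the third condition in (4). It implies the second, since $q\le1\le M/E$.

For the first condition, suppose that $c=-\Delta$. Then $1-q=F(\Delta)\le e^{-(d-1)\Delta^2/2}\to0$. Otherwise $c>0$ and $c_\star^2-c^2\ge\Delta^2$, so $1-c^2\ge(1-c_\star^2)e^{\Delta^2}$. Since $c_\star\le c_E$, we have $E(1-c_\star^2)^{n/2}\ge1$. Lemma 5.3 then gives $Eq=\Omega(L^{-1/2}e^{\sqrt L/2})\to\infty$. ∎

### 6.2 Noise That Attains the Floor

**Lemma 6.5 (Staircase noise).** For every $d\ge1$ and $R,\eta\in(0,1]$, there is a positive radial density with
$$\mathbb E\|Z\|^2\le(1+\eta)R^2,\qquad\psi\le\frac2{\eta M}\Bigl(1+\frac1R\Bigr)^{n}.$$

*Proof.* Let $B=\frac2\eta(1+1/R)^n\ge2^{n+1}$, and take $p(z)\propto B^{-\lceil(\|z\|-R)_+\rceil}$. A shift of length at most $1$ changes the exponent by at most $1$. So $\ell_v\le B$ and $\mathbb E\ell_v(Z)^2\le B$, and (6) gives $\psi\le B/M$.

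The normalizing constant is at least the volume of the ball of radius $R$. Using $R+j\le(1+R)2^{j-1}$,
$$\mathbb E\|Z\|^2\le R^2+R^{-d}\sum_{j\ge1}B^{-j}(R+j)^n\le R^2+\frac{2(1+R)^n}{BR^d}=(1+\eta)R^2.\qquad∎$$

**Proposition 6.6.** Fix $\eta\in(0,\frac12)$, let $d\to\infty$ and $M/E\to\infty$, and put $R=1/((1-\eta)a_\star)$. There are positive radial densities with $\mathbb E\|Z\|^2\le(1+\eta)R^2$ and $E\psi\to0$.

*Proof. Regime I.* Here $R\to0$, and Lemma 6.5 gives
$$E\psi\le\frac2\eta\Bigl(\frac{1+(1-\eta)a_\star}{\sqrt K}\Bigr)^n=\frac2\eta\bigl(1-\eta+o(1)\bigr)^n\to0.$$

*Regime II.* Take the power-law density
$$p(z)\propto\max\{R,\|z\|\}^{-m},\qquad m=n+\sqrt d.$$
Integration in polar coordinates gives $\mathbb E\|Z\|^2=\frac d{d+2}(1+2/\sqrt d)R^2\le(1+\eta)R^2$.

Fix $v$ with $\|v\|\le1$. Let $X$ be the cosine between $Z$ and $v$, or between $Z$ and any fixed direction if $v=0$. It has the law in Lemma 5.3. With $\varrho=\max\{R,\|Z\|\}$ we have $\|Z+v\|^2\le\varrho^2+2\varrho X_++1\le\varrho^2Q(1/R,X_+)$. Therefore
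$$\ell_v(Z+v)=\frac{p(Z)}{p(Z+v)}\le Q(1/R,X_+)^{m/2}.$$

Put $b=(X-\Delta)_+$ and $w=Q(a_\star,b)-1$. Then $w$ is bounded and $w\ge a_\star^2\ge L/n$. Since $\Delta=o(a_\star)$,
$$Q(1/R,X_+)-1\le(1-\eta)(w+2a_\star\Delta)\le(1-\eta/2)\,w.$$
By concavity of the logarithm,
$$\frac m2\ln Q(1/R,X_+)-\frac n2\ln(1+w)\le\frac{\sqrt d}2w-\frac{n\eta w}{4(1+w)}\le-\gamma L$$
for a constant $\gamma>0$. Thus $\ell_v(Z+v)\le e^{-\gamma L}Q(a_\star,b)^{n/2}$.

Insert this in the second estimate of (6). On $\{X\le\Delta\}$ use $Q(a_\star,0)^{n/2}\le M/E$, and on $\{X>\Delta\}$ use Lemma 5.7(3). This gives
$$E\psi\le\frac EM+e^{-\gamma L}+\sqrt d\int_0^{1-\Delta}\frac{(1-(b+\Delta)^2)^{(d-3)/2}}{(1-b^2)^{n/2}}\,db.$$
Since $1-(b+\Delta)^2\le(1-b^2)e^{-2b\Delta}$, the integrand is at most $(1-b^2)^{-5/2}e^{-(d-3)b\Delta}$. The range $b\le\frac12$ contributes $O(1/(\sqrt d\,\Delta))=O(L^{-1/4})$. On the remaining range $1-b^2\ge\Delta\ge n^{-1/2}$, so it contributes at most $\sqrt d\,n^{5/4}e^{-(d-3)/(2\sqrt n)}$. Every term tends to zero. ∎

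### 6.3 Proofs of the Main Statements

*Proof of Theorem 6.1 and Corollary 6.2.* The lower bounds are trivial when $\sigma>\sigma_\star$. Otherwise apply Proposition 6.4 with $|A|=E$ to get
$$\delta\ge1-\frac{(1+2\eta)^2}{1-\eta}\,\frac{\sigma^2}{\sigma_\star^2}-o(1).$$
As $\eta$ is arbitrary, $\delta\ge1-\sigma^2/\sigma_\star^2-o(1)$. If the noise is concentrated and $\limsup\sigma/\sigma_\star<1$, then $\zeta\to0$ for small $\eta$, and so $\delta\to1$. Taking $\varepsilon=0$ and $\delta=\sqrt2\kappa$ gives the lower bounds on $\kappa$.

For the upper bound, use random allocation and toss one coin for the whole run. With probability
$$\omega=\min\Bigl\{1,\ \frac{(1-\eta)^2}{1+\eta}\,\frac{\sigma^2}{\sigma_\star^2}\Bigr\}$$
add independent noise from Proposition 6.6 in every round, and otherwise add none. This mechanism has noise level $\sigma$. Lemma 5.2 and convexity of total variation give $\sqrt2\kappa\le1-\omega+o(1)$. Again $\eta$ is arbitrary. If $\liminf\sigma/\sigma_\star>1$, then $\omega=1$ for small $\eta$, and no coin is needed. ∎

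*Proof of Corollary 6.3.* Let
$$J(x)=\max_{0\le y\le\sqrt{2\ln E}}(x^2+2xy-y^2).$$
The maximum is at $y=\min\{x,\sqrt{2\ln E}\}$, and substitution shows that $J(\mu)=2L$. In particular $L\le\mu^2\le2L$.

Since $L/n\to0$, we have $K-1\sim2L/n$ and $a_\star\to0$. By Lemma 5.7(2) we may restrict (7) to $c\le a_\star$. Uniformly on that range,
$$(1-c^2)Q(a_\star,c)-1=(1+o(1))(a_\star^2+2a_\star c-c^2).$$
Also $\min\{a_\star^2,c_E^2\}=(1+o(1))\min\{a_\star^2,2\ln E/n\}$. Thus (7) becomes $J(\sqrt n\,a_\star)=(1+o(1))J(\mu)$. Because $J(sx)\ge sJ(x)$ for $s\ge1$, it follows that $\sqrt n\,a_\star\sim\mu$. This proves the first claim.

Now take Gaussian noise with $1/\sigma\le(1-\eta)\mu$. Then $\ell_v(Z+v)=e^{\theta G+\theta^2/2}$, where $G$ is standard normal and $\theta=\|v\|/\sigma$. With $b=(G-L^{1/4})_+$, this is eventually at most $e^{\mu b+\mu^2/2-\eta L/4}$. As in Lemma 5.7(3), the equation $J(\mu)=2L$ gives $E\min\{1,e^{\mu b+\mu^2/2}/M\}\le e^{b^2/2}$ for all $b\ge0$. Treating $b=0$ and $b>0$ separately in (6),
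$$E\psi\le\frac EM+e^{-\eta L/4}+\int_0^\infty e^{b^2/2-(b+L^{1/4})^2/2}\,db\to0,$$
since the integral is at most $L^{-1/4}$. Lemma 5.2 completes the proof. ∎

**Interpretation.** For one epoch, put $x=2\ln M/(d+2)$. As $d\to\infty$,
$$\sigma_\star^2=(1+o(1))\,\frac x{e^x-1}\cdot\frac1{2\ln M}.$$
When $d\gg\ln M$, the factor $x/(e^x-1)$ tends to $1$, so no sampler or noise law lowers the threshold in (1). When $d\sim2\ln M$, the factor tends to $1/(e-1)\approx0.58$. Power-law noise then achieves $\kappa\to0$ at variances where (1) rules this out for Gaussian noise.

### 6.4 Bounds for All Parameters

**Theorem 6.7 (The floor up to constants).** Let
$$\sigma_\circ^2=\frac1{d\bigl((1+M/E)^{2/(d+2)}-1\bigr)}.$$
For every $\kappa_0\in(0,1/\sqrt2)$ there are $C_1,C_2>0$, depending only on $\kappa_0$, such that for all $d,M,E\ge1$,
$$\sigma\le C_1\sigma_\circ\ \Rightarrow\ \kappa^*>\kappa_0,\qquad\qquad\sigma\ge C_2\sigma_\circ\ \Rightarrow\ \kappa^*<\kappa_0.$$

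*Proof.* It suffices to show, along every sequence, that $\sigma/\sigma_\circ\to0$ implies $\kappa^*\to1/\sqrt2$, and that $\sigma/\sigma_\circ\to\infty$ implies $\kappa^*\to0$. Passing to subsequences leaves three cases.

*Case 1: $M/E$ is bounded.* Then $\sigma_\circ^2=\Theta(E/M)$, uniformly in $d$. In (2), take independent uniform unit vectors $V_t$. The statistic $\sum_t\langle Y_t,V_t\rangle$ has second moment at most $T\sigma^2$ under $H_0$, and it is shifted by exactly $E$ under $H_1$. Thresholding at $E/2$ gives $\sqrt2\kappa\ge1-4\sigma^2M/E$. In the other direction, Gaussian noise has $E\psi\le(e^{1/\sigma^2}-1)E/M$ by (6). This tends to zero if $\sigma/\sigma_\circ\to\infty$.

*Case 2: $M/E\to\infty$ and $d\to\infty$.* For $M/E\ge2$ we have $K-1\le(1+M/E)^{2/n}-1\le3(K-1)$. So $\sigma_\circ=\Theta(\sigma_\star)$ by Lemma 5.7(1), and Theorem 6.1 applies.

*Case 3: $M/E\to\infty$ and $d$ is fixed.* Put $\theta=Kd\sigma^2\sim\sigma^2/\sigma_\circ^2$. If $\theta\to0$, use the ball test with $r=K^{-1/2}$ and $s=\theta^{1/4}$. Then $q\to1$, $\lambda_\infty\to0$, $M\lambda_1/E=\sqrt\theta$ and $\zeta\le\theta$. Lemma 5.1 gives $\kappa^*\to1/\sqrt2$. If $\theta\to\infty$, use Lemma 6.5 with $\eta=1$ and $R^2=\min\{1,d\sigma^2/2\}$. Then $E\psi\le2\bigl(2/(R\sqrt K)\bigr)^n\to0$. ∎

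For one epoch, the cone test also gives fully explicit bounds.

**Proposition 6.8 (One epoch).** Let $E=1$ and $d\ge2$. Every additive mechanism with a $1$-pass sampler and noise level $\sigma$ satisfies the following.

(a) For every $\gamma\in(0,1)$,
$$\sqrt2\kappa\ge1-\gamma-d\sigma^2\Bigl(\sqrt{(M/\gamma)^{2/(d-1)}-1}+\sqrt{\tfrac{2\ln(1/\gamma)}{d-1}}\Bigr)^2.$$

(b) If $\Pr[\|Z_t\|\ge r]\le\zeta$ for all $t$, and $\alpha=F(1/\sqrt{1+r^2})$, then
$$\sqrt2\kappa\ge(1-\zeta)(1-\alpha)^{M-1}\bigl(\tfrac12-\alpha\bigr).$$

*Proof.* Use the cone test with independent $V_t$, and reject if $h(Y_t,V_t)=1$ in some round. Write $A=\{j\}$.

(a) Let $u$ and $c$ be the two square roots, in order. By Lemma 5.4 and a union bound, the type I error is at most $\gamma/2$. We have $\|Z_j\|<1/(u+c)$ except with probability $d\sigma^2(u+c)^2$. In that case round $j$ causes rejection with probability at least $F(-c)\ge1-\frac12e^{-(d-1)c^2/2}=1-\gamma/2$.

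(b) Take $u=1/r$. Given $j$ and the noise, the power minus the type I error equals
$$\Bigl(\Pr[h(Z_j+V,V)=1\mid Z_j]-\bar h(Z_j)\Bigr)\prod_{t\ne j}\bigl(1-\bar h(Z_t)\bigr).$$
The product is at least $(1-\alpha)^{M-1}$. The first factor is nonnegative because $h(z+v,v)\ge h(z,v)$ for unit $v$. By Lemma 5.4 with $c=0$, it is at least $\frac12-\alpha$ when $\|Z_j\|<r$. ∎

Fix $M$ and $\sigma$, and let $d\to\infty$ with any concentrated noise. Part (b) then yields
$$\liminf\sqrt2\kappa\ge\Phi(1/\sigma)^{M-1}\bigl(\Phi(1/\sigma)-\tfrac12\bigr),$$
where $\Phi$ is the standard normal distribution function. This is exactly the quantity from which [1] derives (1).

### 6.5 Extension to Poisson Subsampling

**Theorem 6.9 (Poisson subsampling).** Let each record join each round independently with probability $1/M$. In the limit of Theorem 6.1, every additive mechanism with this sampler and noise level $\sigma$ has
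$$\sqrt2\kappa\ge(1-e^{-E})\bigl(1-\sigma^2/\sigma_\star^2\bigr)-o(1).$$
If the noise is concentrated and $\limsup\sigma/\sigma_\star<1$, then $\sqrt2\kappa\ge1-e^{-E}-o(1)$.

*Proof.* We may assume $\sigma\le\sigma_\star$. Here $|A|\sim\mathrm{Bin}(ME,1/M)$. Let $\eta\in(0,\frac12)$. If $\eta E\le1$, then $\Pr[|A|<\eta E]=\Pr[A=\emptyset]\le e^{-E}$. Otherwise Chebyshev's inequality bounds this probability by $4/E<4\eta$. Apply Proposition 6.4 with $\varepsilon=0$ and let $\eta\to0$, as in Section 6.3. ∎

For $E=1$, the second bound is twice the limiting Poisson constant in [1].

## 7 Discussion and Future Directions

**What can a designer change?** Once $d\gg\ln(M/E)$, neither the sampler, the shape of the noise, nor correlation between rounds lowers the per-round variance needed for vanishing separation, to first order. A gain requires reducing the dimension to $O(\ln(M/E))$. Correlation may still improve utility by letting noise cancel across rounds, which our per-round measure does not capture.

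**Scope of the model.** The lower bounds apply to fixed-size shuffling, but the matching constructions use random allocation with batch sizes kept secret. We do not claim that shuffling attains the floor. The adversary sees every update, and the gradient functions may vary with the round. Noise that depends on the data or on the batches is not covered.

**Open cases.** When $d$ or $M/E$ stays bounded, we determine the floor only up to constants. Theorem 6.1 gives no convergence rate, so its constructions would need numerical accounting before use at a given size.

## 8 Conclusion

The noise floor of [1] is one case of a limit that binds every additive mechanism. As $d$ and $M/E$ grow, each such mechanism with an $E$-pass sampler obeys $\sqrt2\kappa+\sigma^2/\sigma_\star^2\ge1-o(1)$, and random allocation with suitable radial noise meets this bound at every $\sigma\le\sigma_\star$.
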